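# How Many Directions Does a Tukey Depth Mechanism Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tukey depth mechanisms privately estimate a Gaussian mean in Mahalanobis norm without knowing the covariance. Brown and Zakynthinou speed up two such mechanisms by measuring depth along only $k$ directions, and suggest that $k$ of order $d$ preserves this guarantee. We show that it does not. For directions independent of the data, in fixed dimension $d\ge2$, the guarantee requires $\Omega(\kappa^{(d-1)/2})$ directions at condition number $\kappa$. This many suffice for the restricted mechanism.

Our main result allows any $(\varepsilon,\delta)$-differentially private algorithm to choose the directions. For $\varepsilon\le1$ and $\delta\le(\varepsilon/d)^4$, Mahalanobis error at most 1 on all Gaussians then requires
$$n=\Omega\left(\frac d\varepsilon+\frac{d^{5/2}}{\varepsilon(\log k+d\log d)}\right)$$
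samples. For $\log k\ge Cd\log d$, a computationally inefficient construction matches this up to a factor $\log d$ and an additive $\log(1/\delta)/\varepsilon$. Hence, if also $\delta\ge e^{-d}$, keeping the $O(d/\varepsilon)$ sample size of exact depth takes $2^{\tilde\Theta(d^{3/2})}$ privately chosen directions.

## I. Introduction

Given samples from $\mathcal N(\mu,\Sigma)$, we would like a differentially private estimate of $\mu$ whose error in each direction is small relative to the spread of the data in that direction. The Mahalanobis norm $\|y\|_\Sigma=|\Sigma^{-1/2}y|$ measures this. Brown, Gaboardi, Smith, Ullman, and Zakynthinou [2] achieve error $\alpha$, for every $\Sigma$, from
$$n\gtrsim\frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\frac{\log(1/\delta)}\varepsilon\tag{1}$$
samples, up to an additive logarithmic term. Their estimator relies on Tukey depth, which is expensive to compute.

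Brown and Zakynthinou [1] implement this estimator and accelerate it with a cheaper notion of depth. Their accuracy experiments, on Gaussians with identity covariance, show little loss. In this work, we ask how much of (1) the cheaper depth can retain.

### A. Background: Depth over Finitely Many Directions

For a dataset $x\in(\mathbb R^d)^n$ and a set of directions $V$, let
$$T_{x,V}(y)=\min_{v\in\pm V}\big|\{i:\langle v,x_i-y\rangle\ge0\}\big|.$$
Exact Tukey depth uses all directions. Random depth [6] uses $k$ uniformly random ones, and axis-aligned depth [5] uses the coordinate basis.

Both mechanisms in [1] sample a point with density exponential in its depth. *BoxEM* [3], [4] samples from a box. *REM* [2] samples from the points whose depth exceeds a threshold, after a private safety check.

The guidance in [1] is that random depth gives Mahalanobis accuracy once $k=\Omega(d)$, and that it improves on the Euclidean error of axis-aligned depth by a factor $\sqrt d$. Neither statement is proved there.

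### B. Our Contributions: Tradeoffs between Directions and Samples

A *$k$-direction mechanism* selects at most $k$ directions and runs BoxEM or REM with them. It is *$(\alpha,\kappa)$-accurate* if its Mahalanobis error is at most $\alpha$ with probability at least $2/3$ whenever $\mathbb I\preceq\Sigma\preceq\kappa\mathbb I$. For BoxEM on $[-R,R]^d$ we assume $R\ge C\sqrt\kappa$ and $\mu\in[-R/2,R/2]^d$, as in [1].

Throughout, $d\ge2$, $\alpha,\varepsilon\in(0,1]$, and $0<\delta\le1/100$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

We first consider *oblivious* directions, which are independent of the data.

**Theorem 1.** *(a) Every $(\alpha,\kappa)$-accurate $k$-direction mechanism with oblivious directions has*
$$n\ge\frac{c\sqrt\kappa}{\alpha\varepsilon\,k^{1/(d-1)}}\qquad\text{and, if }k\le2^d,\qquad n\ge\frac{cd}{\alpha\varepsilon}\sqrt{\frac{\kappa d}{\log(2k/d)}}.$$
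*(b) REM with $k\ge(C\sqrt\kappa)^{d-1}$ uniformly random directions is $(\alpha,\kappa)$-accurate at the sample size (1). For $Cd\le k\le2^d$, it is $(\alpha,\kappa)$-accurate at the sample size obtained by replacing $\alpha$ in (1) with $\alpha\sqrt{\log(2k/d)/(\kappa d)}$.*

The second lower bound therefore matches the middle term of the upper bound. With $k=O(d)$, that term is $\sqrt{\kappa d}$ times larger than for exact depth. Even at $\Sigma=\mathbb I$, it has the same order as for axis-aligned depth.

The natural repair is to spend some privacy budget on finding better directions, for example by preconditioning. Our main theorem limits all such repairs. Call the directions *private* if they are the output of an $(\varepsilon,\delta)$-differentially private algorithm run on $x$. That algorithm may use unlimited time and any number of adaptive rounds.

**Theorem 2.** *Let $\delta\le(\varepsilon/d)^4$ and $C\le\kappa\le e^d$. Every $(\alpha,\kappa)$-accurate $k$-direction mechanism with private directions has*
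$$n\ge\frac c\varepsilon\min\left\{\frac{d^{3/2}}{\log\kappa},\ \frac{d\,\kappa^{1/8}}{\alpha\,k^{C/d}}\right\}.\tag{2}$$
*For the same range of $\delta$, every such mechanism that is $(1,e^d)$-accurate has*
$$n\ge\frac c\varepsilon\left(d+\frac{d^{5/2}}{\log k+d\log d}\right).\tag{3}$$

**Theorem 3.** *If $\log k\ge Cd\log d$, there is a private choice of $k$ directions with which REM has Mahalanobis error at most $\alpha$, with probability at least $2/3$, on every nondegenerate Gaussian, provided*
$$n\ge C\left(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\frac{d^{5/2}\log d}{\varepsilon\log k}+\frac{\log(1/\delta)}\varepsilon\right).$$

For example, take $\alpha=\varepsilon=1$ and $e^{-d}\le\delta\le d^{-4}$. Exact depth needs $n=O(d)$ samples. Its regions are bounded by hyperplanes through $d$ data points [7], so they involve only $2^{O(d)}$ directions, which are never released. At the same sample size, private directions must number $2^{\Omega(d^{3/2})}$.

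The lower bounds have two steps. We show that the mechanism is inaccurate whenever its directions are nearly blind to some subspace. We then show that a private algorithm learns too little about the eigenspaces of $\Sigma$ to avoid this, even with a very long list of directions.

## II. Preliminaries

**Definition 1 (Differential privacy [8]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$ for all events $E$ and all $x,x'$ differing in one record.

**Definition 2 (The mechanisms of [1]).** Let $V$ be a finite set of nonzero vectors spanning $\mathbb R^d$, and write $T=T_{x,V}$.

- *BoxEM* samples from the density proportional to $e^{\theta T}$ on $[-R,R]^d$, where $\theta=\varepsilon/2$.
- *REM* has an integer threshold $t\ge1$ and $\theta=\varepsilon/4$. Let $\mathrm{Vol}_\ell$ be the volume of $\{T\ge\ell\}$. Let $h$ be the largest integer $j\in[0,t)$ such that, for some $j'>0$,
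$$\mathrm{Vol}_{t-j-1}/\mathrm{Vol}_{t+j+j'+1}\le e^{\theta j'}\delta/(4e^\varepsilon),$$
with $h=-1$ if there is none. REM fails if $h+\mathrm{Lap}(4/\varepsilon)<\frac4\varepsilon\log\frac1{2\delta}$. Otherwise it samples from the density proportional to $e^{\theta T}$ on $\{T\ge t\}$.

Our lower bounds allow any $t$, and our upper bounds use $t=\lfloor n/4\rfloor$. With private directions, the two stages together are $(2\varepsilon,2\delta)$-DP.

We often *whiten*, replacing records, outputs, and directions by
$$g_i=\Sigma^{-1/2}(x_i-\mu),\qquad z=\Sigma^{-1/2}(y-\mu),\qquad a_v=\Sigma^{1/2}v/|\Sigma^{1/2}v|.$$
This preserves depth. We write $\Pi_F$ for orthogonal projection onto $F$. An *$m$-frame* is a matrix with $m$ orthonormal columns. We use four standard facts.

**Fact 1 (Anisotropic Sobolev inequality [9]).** Let $K\subset\mathbb R^p$ be a symmetric convex body with support function $h_K$ and the volume of a ball of radius $\varrho$. For compactly supported $f\ge0$ of bounded variation, $p\operatorname{vol}(K)^{1/p}\|f\|_{p/(p-1)}\le\int h_K(\nabla f)$. By Hölder's inequality,
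$$\int_{|z|\le\alpha}f\le\frac\alpha{p\varrho}\int h_K(\nabla f).$$

**Fact 2 (Random frames [10], [11]).**

(a) For $\nu\ge2m$, the top $m\times m$ block $B$ of a uniform $m$-frame in $\mathbb R^\nu$ has density $c_\nu\det(\mathbb I-B^\top B)^{(\nu-2m-1)/2}$ on $\|B\|<1$. In particular, $c_\nu$ increases with $\nu$.

(b) Let $W,H\subset\mathbb R^N$ have dimensions $p$ and $2p<N$, with one fixed and the other uniform. Let $J(W,H)\le1$ be the factor by which $\Pi_H$ scales $p$-volume on $W$. Then $J^2$ is distributed as a product of independent $\mathrm{Beta}(\frac{2p-i}2,\frac{N-2p}2)$ variables, $0\le i<p$. With $\mathrm B$ the beta function, it follows that
$$\mathbb EJ^{-p}\le\big(\mathrm B(\tfrac12,\tfrac12)/\mathrm B(\tfrac N2,\tfrac N2)\big)^p\le C^{Np}.$$

**Fact 3 (Log-Sobolev inequality [12]).** Let $\nu\ge3$, and let $f$ be a smooth positive density with respect to Haar probability measure on $SO(\nu)$. Then
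$$\int f\log f\le\frac C\nu\sum_{j<l}\int\frac{(\partial_{jl}f)^2}f,$$
where $\partial_{jl}$ differentiates along the rotation of columns $j$ and $l$.

**Fact 4 (Donsker–Varadhan).** $\mathbb E_P\psi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\psi$.

## III. Related Work

Nagy, Dyckerhoff, and Mozharovskyi [13] study how quickly random depth converges to exact depth. Briend, Lugosi, and Oliveira [14], whose work is cited in [1] to support its choice of $k$, treat isotropic log-concave data. They show that approximating intermediate depths takes exponentially many directions. Under halfspace symmetry, they also show that $O(d\log d)$ directions locate the median with a loss of $\sqrt d$. Their planar example shows that flattening a dataset can make random depth arbitrarily inaccurate. These works do not consider privacy or privately chosen directions.

Fingerprinting arguments show that private covariance estimation to small constant spectral error needs order $d^{3/2}$ samples [15]–[17]. Theorem 2 needs a stronger statement. The directions need not determine a covariance estimate, and a few useful ones may be hidden among exponentially many others. Large eigenvalue gaps do not help the lower bound, since a private algorithm can recover the corresponding subspace [18].

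Gaucher et al. [19] prove that finite Mahalanobis error requires about $d$ samples for every private estimator with small $\delta$. Our bounds are larger and concern a specific class of mechanisms. They do not apply to exact depth or to the estimators of [20], [21].

Several ingredients are borrowed. Lemma 1 uses Nazarov's argument for Gaussian surface area [22]. The volume estimate in Proposition 1 is the argument of Gluskin [23] and of Ball and Pajor [24]. Lemma 4 is a form of the score attack [25], and [26] also bounds mutual information through Fisher information. The resampling in Lemma 5 is in the spirit of Christ's method of refinements [27] and Hurwitz's factorization of rotations. Our construction combines Wishart noise [28], monotonization over subsets [29], and a safety check modeled on [2], [5].

## IV. Oblivious Directions

### A. Blind Subspaces Force Error

**Definition 3.** The set $V$ is *$(p,\rho)$-blind* for $\Sigma$ if some $p$-dimensional subspace $F$ has $|\Pi_Fa_v|\le1/\rho$ for all $v\in V$.

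**Proposition 1.** *Let $\Sigma$ be random with $\mathbb I\preceq\Sigma\preceq\kappa\mathbb I$, and let $x\sim\mathcal N(0,\Sigma)^{\otimes n}$. Consider an $(\alpha,\kappa)$-accurate $k$-direction mechanism whose directions are oblivious, or are private with $n\delta\le1/100$. If they are $(p,\rho)$-blind with probability at least $9/10$, then*
$$n\ge\frac{c\,p\rho\,\Gamma}{\alpha\varepsilon},\qquad\text{where }\Gamma=\max\Big\{1,\sqrt{\tfrac p{2\log(2+k/p)}}\Big\}.$$

We prove this by bounding the variation of the output density. Condition on $\Sigma$ and whiten.

Let $P$ be the law of $(x,V)$. Let $P_i$ be its law when $V$ is computed after replacing $x_i$ by an independent copy. Under $P_i$, the record $x_i$ is independent of everything else. For private directions, the event $E_i=\{dP/dP_i>2e\}$, which includes any singular part, satisfies
$$P(E_i)\le eP_i(E_i)+\delta\le P(E_i)/2+\delta.$$
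Thus $\mathcal G=\bigcap_iE_i^c$ has probability at least $0.98$. For oblivious directions, $P=P_i$ and $\mathcal G$ has probability one.

Let $Z$ be the normalizing constant of the output density. For REM put $w(\ell)=(e^{\theta\ell}-e^{\theta t})_+$. For BoxEM put $w(\ell)=e^{\theta\ell}$ and $t=0$. In both cases,
$$w(\ell+1)-w(\ell)\le\varepsilon e^{\theta\ell}\mathbf 1[\ell\ge t].$$
Fix a large constant $C_0$. Let $\chi$ be a $[0,1]$-valued, $1/(C_0\alpha)$-Lipschitz function that equals $1$ for $|z|\le\alpha$ and $0$ for $|z|\ge(C_0+1)\alpha$. For BoxEM, its support lies in the box. With the convention $0/0=0$, define
$$\mathrm{Per}=\frac1Z\int\chi\,|\nabla w(T)|.$$

**Lemma 1.** $\mathbb E[\mathbf 1_{\mathcal G}\mathrm{Per}]\le C\varepsilon n$.

*Proof.* The depth is constant on the cells cut out by the hyperplanes through the $g_i$ with normals $a_v$. On $\mathcal G$, different records almost surely generate different hyperplanes, because this holds for record $i$ under $P_i$. Hence $\mathrm{Per}=\sum_i\mathrm{Per}_i$, where $\mathrm{Per}_i$ collects the jumps across hyperplanes through $g_i$.

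Let $T_i\le T$ and $Z_i\le Z$ be the depth and normalizing constant without record $i$. Fix an open cell $D$ of the arrangement generated by the other records. On $D$, the depth $T_i$ has a constant value $\ell$, and the set of signed directions attaining it is constant. Let $\mathcal K$ be the cone of vectors whose inner product with each of these directions is nonnegative. Then
$$T(z)=\ell+\mathbf 1[g_i-z\in\mathcal K]\qquad(z\in D).$$
If $\mathcal K$ has empty interior, the cell contributes nothing. Otherwise, for $g_i$ with standard Gaussian density $\phi$, Fubini's theorem gives
$$\mathbb E_{g_i}\int_{D\cap\partial(g_i-\mathcal K)}\chi=\int_D\chi(z)\Big(\int_{z+\partial\mathcal K}\phi\Big)dz.$$

The inner integral is at most $1+|z|$. To see this, take a point $u$ interior to a facet of $z+\mathcal K$, with outward unit normal $a$. Then $\langle u,a\rangle=\langle z,a\rangle\le|z|$, so
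$$\int_0^\infty\phi(u+sa)\,ds\ge\phi(u)\int_0^\infty e^{-s|z|-s^2/2}ds\ge\frac{\phi(u)}{1+|z|}.$$
By convexity these outward rays are disjoint, so their total Gaussian mass is at most one.

Multiply by the jump $w(\ell+1)-w(\ell)$, bound $1/Z$ by $1/Z_i$, and sum over cells. This gives
$$\mathbb E_{P_i}\mathrm{Per}_i\le(C_0+2)\,\varepsilon\;\mathbb E_{P_i}\frac1{Z_i}\int\chi\,e^{\theta T_i}\mathbf 1[T_i\ge t]\le(C_0+2)\varepsilon.$$
Finally, $P\le2eP_i$ on $\mathcal G$. Summing over $i$ proves the lemma. ∎

*Proof of Proposition 1.* Given $(x,V)$, the probability of an output with $|z|\le\alpha$ is at most
$$\delta+\int_{|z|\le\alpha}w(T)/Z.$$
This is immediate for BoxEM. When $h=-1$, REM passes its check with probability at most $\delta$. When $h\ge0$, the volume condition gives $e^{\theta t}\mathrm{Vol}_t\le\delta Z$, which bounds the mass omitted by $w$.

Suppose $V$ is blind on $F$. We claim there is a symmetric convex body $K\subset F$ with the following properties:

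- It satisfies $h_K(a_v)\le1$ for every $v\in V$.
- It lies in the ball of radius $\rho\Gamma$.
- Its volume is at least that of a ball of radius $c\rho\Gamma$.

If $\Gamma=1$, take the ball of radius $\rho$. Otherwise put $\tau^2=2\log(2+k/p)$ and, in orthonormal coordinates on $F$, let
$$K'=\{u\in F:\|u\|_\infty\le1,\ \rho|\langle a_v,u\rangle|\le\tau\text{ for all }v\}.$$
By Šidák's inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\operatorname{vol}(K')\ge2^{-p}(1-e^{-\tau^2/2})^k\ge c^p$, and $K=(\rho/\tau)K'$ has the required properties.

Apply Fact 1 to $\chi w(T)/Z$ on each translate of $F$, and integrate over the translates. Every jump of $T$ has normal $\pm a_v$, so
$$\int_{|z|\le\alpha}\frac{w(T)}Z\le\frac\alpha{cp\rho\Gamma}\Big(\mathrm{Per}+\frac{\rho\Gamma}{C_0\alpha}\Big).$$
Choose $C_0$ so that the second term contributes at most $0.1$. Taking expectations and using Lemma 1,
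$$\frac23\le0.1+0.02+\delta+0.1+\frac{C\alpha\varepsilon n}{p\rho\Gamma}.\qquad∎$$

### B. Sufficient Conditions for Accuracy

Write $|z|_V=\max_{v\in V}|\langle a_v,z\rangle|$. The next lemma carries the analysis of [2] over to this norm.

**Lemma 2.** *Let $n\ge C(d+\log(1/\delta))/\varepsilon$, and let $V$ depend arbitrarily on the data. With probability at least $0.95$, REM returns a point with $|z|_V\le C(\sqrt{d/n}+d/(\varepsilon n))$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. By uniform convergence over halfspaces, with probability $0.99$,
$$|T(z)/n-\Phi(-|z|_V)|\le\zeta:=C\sqrt{d/n}\qquad\text{for all }V,z.$$
The sets $\{T\ge\ell\}$ with $0.1n\le\ell\le0.4n$ then lie between two constant multiples of the unit ball of $|\cdot|_V$. Their volumes differ by a factor of at most $C^d$. Taking $j=j'=\lfloor n/20\rfloor$ shows that $h\ge\lfloor n/20\rfloor$, so the check passes with probability $0.99$.

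Put $s=\zeta+d/(\varepsilon n)$. The support of the output contains $\{|z|_V\le s\}$ and lies in $\{|z|_V\le1\}$. Comparing with the former set, the shell $is\le|z|_V<(i+1)s$ has probability at most $(i+1)^de^{-\theta ns(ci-C)}$. Since $\theta ns\ge d/4$, the sum over all $i$ beyond a large constant is at most $0.01$. ∎

**Lemma 3.** *Let $\Sigma'$ have condition number at most $\kappa$. Obtain unit vectors $a_1,\dots,a_k$ by normalizing $k\ge(C\sqrt\kappa)^{d-1}$ independent $\mathcal N(0,\Sigma')$ vectors. With probability at least $0.99$, $\max_j|\langle a_j,z\rangle|\ge|z|/2$ for all $z$.*

*Proof.* Scale $\Sigma'$ to have smallest eigenvalue one. Relative to the uniform law on the sphere, $a_j$ has density
$$(\det\Sigma')^{-1/2}(a^\top\Sigma'^{-1}a)^{-d/2}\ge\kappa^{-(d-1)/2}.$$
Cover the sphere by at most $5^d$ caps of Euclidean radius $1/2$. Each has uniform measure at least $5^{-d}$, so all are hit with probability $0.99$. Every unit vector is then within distance one of some $a_j$. ∎

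### C. Proof of Theorem 1

For (a), fix $1\le p\le d/2$. Choose a uniform $p$-dimensional subspace $F$, and put $H=F^\perp$ and $\Sigma=\kappa\Pi_H+\Pi_F$. For a unit vector $v$, the variable $|\Pi_Hv|^2$ has law $\mathrm{Beta}(\frac{d-p}2,\frac p2)$. Hence $\Pr[|\Pi_Hv|\le s]\le C^ds^{d-p}$.

By a union bound, with probability $9/10$ every $v\in V$ has $|\Pi_Hv|\ge ck^{-1/(d-p)}|v|$. Then $V$ is $(p,\,c\sqrt\kappa\,k^{-1/(d-p)})$-blind. Apply Proposition 1 with $p=1$ and with $p=\lfloor d/2\rfloor$.

The first part of (b) follows from Lemmas 2 and 3. For the second, generate the directions as standard Gaussian vectors. Gluskin [23] shows that for $k\ge Cd$, with probability $0.99$,
$$\max_v|\langle v,y\rangle|\ge c\sqrt{\log(2k/d)}\,|y|\qquad\text{for all }y.$$
For $k\le2^d$, all these vectors have length at most $C\sqrt d$ with probability $0.99$. Taking $y=\Sigma^{1/2}z$ gives $|z|_V\ge c|z|\sqrt{\log(2k/d)/(\kappa d)}$, and Lemma 2 applies. ∎

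## V. Privately Chosen Directions

Throughout this section, $\delta\le(\varepsilon/d)^4$.

**Proposition 2.** *Let $C\le\kappa\le e^d$ and $n\le cd^{3/2}/(\varepsilon\log\kappa)$. There are an integer $p\ge d/12$ and a random $\Sigma$ with $\mathbb I\preceq\Sigma\preceq\kappa\mathbb I$ with the following property. Any $k$ private directions computed from $x\sim\mathcal N(0,\Sigma)^{\otimes n}$ are $(p,\,\kappa^{1/8}k^{-C/d})$-blind with probability at least $9/10$.*

The covariance will have random eigenvectors and a gradually decreasing spectrum. Privacy directly hides rotations between eigenvectors with similar eigenvalues. The main step is to chain such rotations, which limits what can be learned about the entire top eigenspace.

### A. Privacy Hides Local Rotations

Let $\xi(g)=(g^{(j)}g^{(l)})_{j<l}$ be the vector of products of distinct coordinates of $g$. For standard Gaussian $g$, it has mean zero and identity covariance, and $\mathbb E|\xi|^4\le Cd^4$.

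**Lemma 4.** *Fix $\Sigma$. If $V$ is private, then $\mathbb E\big|\mathbb E[\sum_i\xi(g_i)\mid V]\big|^2\le C\varepsilon^2n^2$.*

*Proof.* Fix $i$, and put $\bar\xi=\mathbb E[\xi(g_i)\mid V]$ and $\sigma^2=\mathbb E|\bar\xi|^2$. Under $P$, the variable $\langle\xi(g_i),\bar\xi\rangle$ has mean $\sigma^2$. Under $P_i$, it has mean zero and variance $\sigma^2$.

By privacy, the measure $\eta=(P-e^\varepsilon P_i)_++(e^{-\varepsilon}P_i-P)_+$ has mass at most $2\delta$. It satisfies $\eta\le P+P_i$ and $|P-P_i|\le2\varepsilon P_i+\eta$. Hölder's inequality with exponents $4,4,2$ now gives
$$\sigma^2\le2\varepsilon\sigma+C\delta^{1/4}d\,\sigma.$$
Thus $\sigma\le C\varepsilon$. Sum over $i$ using the triangle inequality. ∎

### B. From Local Rotations to Eigenspaces

Let $N=rm$ with $r\ge3$. Split the columns of $U\in SO(N)$ into blocks $U_1,\dots,U_r$ of width $m$. For $1\le i\le r-2$, let $G_i\cong SO(3m)$ act on the right by rotating blocks $i,i+1,i+2$.

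For a positive continuous density $f$ on $SO(N)$, let $f_i(U)$ be its average over the coset $UG_i$. Define
$$\Delta(f)=\sum_{i=1}^{r-2}\int f\log(f/f_i).$$

**Lemma 5.** *Let $U$ have density $f$, and let $s\le r-2$. The KL divergence of $(U_1,\dots,U_s)$ from a uniform $sm$-frame is at most $Cr^2(\Delta(f)+rm^2)$.*

*Proof.* Write $\Delta=\Delta(f)$. By the chain rule, it suffices to bound the expected divergence of $U_b$ given $U_{<b}$ by $(r+1)\Delta+Cr^2m^2$, for each $b\le s$.

*Step 1: a resampling sweep.* Start at $U$. For $i=r-2,r-3,\dots,b$, replace the current matrix $U'$ by $U'R_i$, where $R_i\in G_i$ has density $f(U'R_i)/f_i(U')$ with respect to Haar measure. Each step preserves the law of $U$ and leaves $U_{<b}$ unchanged.

The final $b$th block is $UX$, where
$$X=R_{r-2}\cdots R_bE_b$$
and $E_b$ is the $b$th column block of the identity. Thus $X$ is an $m$-frame supported on row blocks $b,\dots,r$. Let $\mathsf{Unif}$ be the uniform law on such frames. Let $\mathsf{Ref}$ be the law of $X$ when the $R_i$ are independent Haar rotations. By the chain rule and data processing,
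$$\mathbb E\,\mathrm{KL}(\mathrm{law}(X\mid U)\,\|\,\mathsf{Ref})\le\Delta.\tag{4}$$

*Step 2: comparing the two laws.* Write $X_i$ for the $i$th row block of $X$. Put
$$S_i=\Big(\mathbb I-\sum_{b\le j<i}X_j^\top X_j\Big)^{1/2},\qquad B_i=X_iS_i^{-1},\qquad J_i=\det(\mathbb I-B_i^\top B_i)^{1/2}.$$
Under $\mathsf{Ref}$, build $X$ by applying $R_b,R_{b+1},\dots$ to $E_b$ in turn. Just before $R_i$ acts, the row blocks before $i$ have their final values. The remaining nonzero rows lie in blocks $i,i+1$ and have Gram matrix $S_i^2$. The rotation $R_i$ turns them into $OS_i$, where $O$ is an independent uniform $m$-frame in $\mathbb R^{3m}$.

Consequently, $B_b,\dots,B_{r-3}$ are independent top blocks of uniform frames in $\mathbb R^{3m}$. The last three row blocks of $X$ equal $OS_{r-2}$ for one more independent uniform frame $O$.

By rotational invariance, $\mathsf{Unif}$ has the same description, except that $B_i$ comes from a frame in $\mathbb R^{\nu_i}$ with $\nu_i=(r-i+1)m$. Fact 2(a) gives
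$$\frac{d\,\mathsf{Ref}}{d\,\mathsf{Unif}}=\prod_{i=b}^{r-3}\frac{c_{3m}}{c_{\nu_i}}J_i^{-(\nu_i-3m)}\le\prod_{i=b}^{r-3}J_i^{-rm}.\tag{5}$$

*Step 3: controlling the determinants.* Under $\mathsf{Ref}$, the $J_i$ are independent, and $\mathbb EJ_i^{-m}\le C^{m^2}$ by Fact 2(b). For the actual sweep, Fact 4 and (4) therefore give
$$\mathbb E\log\prod_iJ_i^{-m}\le\Delta+Crm^2.$$
Together with (4) and (5), this yields
$$\mathbb E\,\mathrm{KL}(\mathrm{law}(X\mid U)\,\|\,\mathsf{Unif})\le\Delta+r(\Delta+Crm^2).$$

If $X\sim\mathsf{Unif}$, then $UX$ is a uniform frame orthogonal to $U_{<b}$. That law depends only on $U_{<b}$. By convexity, conditioning on $U_{<b}$ instead of $U$ cannot increase the expected divergence of $UX$ from it. Since $(U_{<b},UX)$ has the law of $(U_{<b},U_b)$, the lemma follows. ∎

### C. Proof of Proposition 2

*The covariance.* Let $Q\ge e^6$ be a constant to be chosen at the end. Until then, the constants $C$ do not depend on $Q$. Assume $\kappa\ge Q$, and put
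$$s=\lfloor\log_Q\kappa\rfloor,\qquad r=3s,\qquad m=2\lfloor d/(2r)\rfloor,\qquad N=rm,\qquad p=sm/2.$$
Since $\kappa\le e^d$, we have $2r\le d$. Hence $d/2\le N\le d$ and $p\ge d/12$.

Draw $U$ uniformly from $SO(N)$. Let the columns of $U_b$ be eigenvectors of $\Sigma$, with eigenvalue
$$Q^s\ \text{ if }b\le s,\qquad Q^{2s-b}\ \text{ if }s<b\le2s,\qquad1\ \text{ if }b>2s.$$
The remaining $d-N$ coordinates have eigenvalue one. Let $H$ and $F$ be the spans of the first and last $s$ blocks. Both have dimension $2p$.

*The information in $V$.* Let $\varphi_U(x)$ be the likelihood of the data and $\bar\varphi(x)$ its average over $U$. The posterior density of $U$ given $V$ is
$$f_V(u)=\mathbb E[\varphi_u(x)/\bar\varphi(x)\mid V].$$
Averaging $\varphi$ over a neighborhood of $u$ of radius $(1+|x|^2)^{-1}$ shows that this ratio and its derivatives in $u$ are bounded by polynomials in $|x|$, uniformly in $u$. So $f_V$ is almost surely smooth and positive, and we may differentiate under the expectation.

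If $\lambda_j$ is the eigenvalue of column $j$, then
$$\partial_{jl}\log f_V(U)=\pm\Big(\sqrt{\lambda_j/\lambda_l}-\sqrt{\lambda_l/\lambda_j}\Big)\,\mathbb E\Big[\sum_ig_i^{(j)}g_i^{(l)}\,\Big|\,U,V\Big].$$
Within three consecutive blocks, the prefactor is at most $Q$ in absolute value. Each pair $(j,l)$ lies in at most three such windows. Applying Fact 3 on the cosets of each $G_i$, and then Lemma 4, gives
$$\mathbb E\Delta(f_V)\le CQ^2\varepsilon^2n^2/m.$$
If the constant in the hypothesis on $n$ is at most $1/(3Q)$, then $Q^2\varepsilon^2n^2\le d^3/(8r^2)\le rm^3$. Lemma 5 now bounds the mutual information:
$$I(V;H)\le Cr^3m^2\le Crd^2.\tag{6}$$

*No subset of directions avoids $H$.* Let $\bar v$ be the projection of $v$ onto $\mathbb R^N$. For each $p$-element set $S\subset V$ whose projections are linearly independent, let $J_S=J(\operatorname{span}\{\bar v:v\in S\},H)$. Let $\Theta\ge1$ be the smallest number with $J_S\ge\Theta^{-p}$ for all such $S$.

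If $H$ were independent of $V$, Fact 2(b) and a sum over subsets would give $\mathbb E\Theta^{p^2}\le k^pC^{Np}$. Fact 4 and (6) therefore imply
$$p^2\,\mathbb E\log\Theta\le Crd^2+p\log k.$$
By Markov's inequality, $\Theta\le C^rk^{C/d}$ with probability at least $9/10$.

*The blind subspace.* Select $p$ of the vectors $\Pi_Fa_v$ greedily, each time taking one farthest from the span of those already selected. Let $S$ be the corresponding directions. Choose a $p$-dimensional subspace $F'\subset F$ orthogonal to the selected vectors, and put $\gamma=\max_v|\Pi_{F'}a_v|$.

Every greedy distance is at least $\gamma$. Moreover, $\Pi_Fa_v=\Pi_Fv/|\Sigma^{1/2}v|$ and $|\Sigma^{1/2}v|\ge Q^{s/2}|\Pi_Hv|$. Write $\operatorname{vol}$ for the volume of the parallelepiped spanned by $p$ vectors. If $\gamma>0$, then
$$\gamma^p\le\operatorname{vol}(\Pi_Fa_v)_{v\in S}\le\frac{\operatorname{vol}(\bar v)_{v\in S}}{Q^{sp/2}\prod_{v\in S}|\Pi_Hv|}\le\frac1{Q^{sp/2}J_S},$$
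where the last step is Hadamard's inequality. Thus $V$ is $(p,\,Q^{s/2}/\Theta)$-blind.

Finally, choose $Q$ so large that $C^r=C^{3s}\le Q^{s/4}$. Since $Q^{s/4}\ge\kappa^{1/8}$, the proposition follows. ∎

### D. Proof of Theorem 2

If $n\le cd^{3/2}/(\varepsilon\log\kappa)$, then $n\delta\le1/100$. Propositions 1 and 2 then give $n\ge cd\,\kappa^{1/8}k^{-C/d}/(\alpha\varepsilon)$. This proves (2).

For (3), note that every $V$ is $(d,1)$-blind. So either $n\delta>1/100$ or Proposition 1 applies, and in both cases $n\ge cd/\varepsilon$.

Now put $\log\kappa=C_1(\log d+d^{-1}\log k)$ for a large constant $C_1$. If $\kappa\le e^d$, the first term attains the minimum in (2), and it gives the second term of (3). If $\kappa>e^d$, the second term of (3) is $O(\sqrt d/\varepsilon)$ and is already covered. ∎

## VI. A Nearly Matching Construction

By Lemma 3, it is enough to find a crude preconditioner. Write $\mathrm{cond}(\hat M,\Sigma)$ for the condition number of $\Sigma^{-1/2}\hat M\Sigma^{-1/2}$.

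**Proposition 3.** *Let $1\le r\le\sqrt d$ be an integer, and let $n\ge C(d^{3/2}/r+\log(1/\delta))/\varepsilon$. There is an $(\varepsilon,\delta)$-DP algorithm that, on every nondegenerate Gaussian, returns $\hat M\succ0$ with $\mathrm{cond}(\hat M,\Sigma)\le d^{Cr}$ with probability at least $0.95$.*

We use the following lemma, whose algorithm and proof appear in the appendix. Let $\mathcal M=\{M:\frac12\mathbb I\preceq M\preceq2\mathbb I\}$.

**Lemma 6.** *For each positive definite $d\times d$ matrix $M$, let $q_M$ be a probability density and $\mathcal E_M$ a set, on a common Euclidean space. Suppose there are sets $\mathcal C,\mathcal O$ and a number $\beta\ge1$ such that, for all $M,M'\in\mathcal M$ and $y\in\mathcal O$,*
$$\mathcal C\subseteq\mathcal E_M\subseteq\mathcal O,\qquad q_M(\mathcal C)\ge\tfrac12,\qquad|\log q_M(y)-\log q_{M'}(y)|\le\beta\|M-M'\|_F.$$
*If $n\ge C(d+(\beta+\log(1/\delta))/\varepsilon)$, then Algorithm 1 is $(\varepsilon,\delta)$-DP. On samples from $\mathcal N(0,\mathbb I)$, it returns a point of $\mathcal O$ with probability at least $0.95$.*

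*Proof of Proposition 3.* Replacing pairs of records by their scaled differences reduces the problem to $\mu=0$.

*The densities.* Split the coordinates into $r$ blocks of size at most $m=\lceil d/r\rceil$. Every positive definite matrix factors uniquely as $M=LSL^\top$, where $S$ is block diagonal and $L$ is block lower triangular with identity diagonal blocks. Let $D$ be the diagonal matrix equal to $K^b$ on block $b$, where $K=Cd^2$.

Define $q_M$ as the density of the pair $(\hat S,\hat L)$ generated as follows.

1. Independently for each block, let $\hat S_b$ be the second moment matrix of $\nu=Cm$ samples from $\mathcal N(0,S_b)$.
2. Let $G$ be strictly block lower triangular, with independent standard Gaussian entries in those blocks.
3. Put $\hat L=L\hat S^{1/2}D(\mathbb I+G)D^{-1}\hat S^{-1/2}$.

The pair represents the matrix $\hat M=\hat L\hat S\hat L^\top$. Let $G_M$ be the value of $G$ recovered from $M$ and $(\hat S,\hat L)$. The map $\hat L\mapsto L^{-1}\hat L$ has Jacobian one. So, up to a term independent of $M$,
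$$\log q_M=-\tfrac\nu2\big(\operatorname{tr}(S^{-1}\hat S)+\log\det S\big)-\tfrac12\|G_M\|_F^2.\tag{7}$$
Take
$$\begin{aligned}\mathcal C&=\{\tfrac14\mathbb I\preceq\hat S\preceq4\mathbb I,\ \|G_{\mathbb I}\|_F\le3d\},\\ \mathcal E_M&=\{\tfrac18S\preceq\hat S\preceq8S,\ \|G_M\|_F\le4d\},\\ \mathcal O&=\{\tfrac1{16}\mathbb I\preceq\hat S\preceq16\mathbb I,\ \|G_{\mathbb I}\|_F\le5d\}.\end{aligned}$$

*The hypotheses of Lemma 6.* On $\mathcal M$, the matrices $S^{\pm1}$ and $L^{\pm1}$ have operator norm at most two. Differentiating the factorization gives
$$L^{-1}\dot ML^{-\top}=XS+\dot S+SX^\top,\qquad X=L^{-1}\dot L.$$
The three summands have disjoint supports. Hence $S$ and $L^{-1}$ are $C$-Lipschitz functions of $M\in\mathcal M$ in Frobenius norm.

By construction,
$$G_M-G_{M'}=D^{-1}\hat S^{-1/2}(L^{-1}-L'^{-1})\hat S^{1/2}D\,(\mathbb I+G_{\mathbb I}).$$
The conjugation by $D$ shrinks each strictly lower block by a factor of at least $K$. So whenever $\frac1{16}\mathbb I\preceq\hat S\preceq16\mathbb I$,
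$$\|G_M-G_{M'}\|_F\le\frac CK\|M-M'\|_F\,(1+\|G_{\mathbb I}\|_F).\tag{8}$$
In particular, $\|G_M-G_{\mathbb I}\|_F\le(1+\|G_{\mathbb I}\|_F)/20$. This proves $\mathcal C\subseteq\mathcal E_M\subseteq\mathcal O$.

It also shows that $\mathcal C$ contains the event $\{\frac12S\preceq\hat S\preceq2S,\ \|G_M\|_F\le2d\}$. This event has $q_M$-probability at least $1/2$, by covariance concentration in each of the $r\le m$ blocks and Markov's inequality for $G$.

On $\mathcal O$, the last term of (7) is $O(1)$-Lipschitz in $M$, by (8). The first term has $S$-gradient $\frac\nu2(S^{-1}\hat SS^{-1}-S^{-1})$, whose Frobenius norm is at most $C\nu\sqrt d$. Thus Lemma 6 applies with $\beta=Cd^{3/2}/r$.

*The condition number.* On $\mathcal O$ we have $\hat L\hat S^{1/2}=\hat S^{1/2}D(\mathbb I+G_{\mathbb I})D^{-1}$. Since $G_{\mathbb I}^r=0$ and $\|G_{\mathbb I}\|\le5d$, this matrix and its inverse have norm at most $d^{Cr}$. This proves the proposition for $\Sigma=\mathbb I$.

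For general $\Sigma$, write $\Sigma=AA^\top$ with $A$ lower triangular, and let $A_0$ be the block diagonal part of $A$. Replace $M$ and $\hat M$ by $AMA^\top$ and $A\hat MA^\top$. This sends $(\hat S,\hat L)$ to $(A_0\hat SA_0^\top,\,A\hat LA_0^{-1})$, a map with constant Jacobian. It conjugates $G_M$ by an orthogonal matrix. So the densities and the sets $\mathcal E_M$ are equivariant.

Algorithm 1 uses them only through maxima, minima, sums, and ratios of integrals, so it is equivariant too. The general case follows. ∎

*Proof of Theorem 3.* Apply Proposition 3 with
$$r=\min\big\{\lfloor\sqrt d\rfloor,\ \lfloor\log k/(Cd\log d)\rfloor\big\}.$$
If it fails, set $\hat M=\mathbb I$. Draw $k$ independent directions from $\mathcal N(0,\hat M^{-1})$. They are private by post-processing. When $\mathrm{cond}(\hat M,\Sigma)\le d^{Cr}$, Lemma 3 gives $|z|\le2|z|_V$ for all $z$ with probability $0.99$. Lemma 2 completes the proof. ∎

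Proposition 3 is itself nearly optimal, so the $d^{3/2}$ barrier for covariance estimation weakens only logarithmically with the approximation factor.

**Corollary 1.** *Let $\delta\le(\varepsilon/d)^4$ and $2\le\kappa_1\le e^{cd}$. An $(\varepsilon,\delta)$-DP algorithm that achieves $\mathrm{cond}(\hat M,\Sigma)\le\kappa_1$ with probability $2/3$ on every nondegenerate Gaussian needs $n\ge cd^{3/2}/(\varepsilon\log\kappa_1)$.*

*Proof.* As above, Lemma 3 yields $(C\sqrt{\kappa_1})^{d-1}$ private directions. With probability above $1/2$, they are not $(p,\rho)$-blind for any $p\ge1$ and $\rho>2$. If $n$ were smaller than claimed, this would contradict Proposition 2 with $\kappa$ a large constant power of $\kappa_1$. ∎

## VII. Conclusions and Practical Guidance

Measuring depth along few directions gives up much of the affine invariance that makes Tukey mechanisms attractive. Selecting the directions privately restores it for all Gaussians only at the cost in (3).

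**Choosing the directions.** A value of $k$ tuned on isotropic data should not be carried over to ill-conditioned data. In the plane, order $\sqrt\kappa$ random directions suffice, but the requirement grows quickly with the dimension. In low dimensions it is sensible to precondition privately first, because $d^{3/2}$ is close to $d$. In high dimensions, a faster Tukey mechanism with $O(d/\varepsilon)$ samples must leave the class studied here, for example by using directions that are not private on their own.

Our lower bounds concern the error caused by privacy. They do not determine the sampling error of random depth. The factor $\log d$ between Theorems 2 and 3 also remains open.

## Appendix: Proof of Lemma 6

### A. The Algorithm

Put $u=\lfloor c_0n\rfloor$ for a small constant $c_0$. In this appendix, let $\theta=\varepsilon/3$ and $\delta_0=e^{-\theta u/2}$. The hypothesis on $n$ ensures $\delta_0\le\delta/2$.

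For each $\sigma\subset[n]$ of size $n-3u$, define
$$M_\sigma=\frac1{|\sigma|}\sum_{i\in\sigma}x_ix_i^\top,\qquad\tilde q_\sigma=q_{M_\sigma}\mathbf 1_{\mathcal E_{M_\sigma}}.$$
Set $\tilde q_\sigma=0$ if $M_\sigma$ is singular.

> **Algorithm 1.**
> 1. For $0\le\ell\le3u$, let $f_\ell(y)=\max_{\tau\subset[n],\,|\tau|=n-\ell}\ \min_{\sigma\subset\tau}\tilde q_\sigma(y)$ and $Z_\ell=\int f_\ell$.
> 2. Let $h$ be the number of $j\in\{0,\dots,u\}$ with $0<Z_{2u+j}\le e^{\theta u/2}Z_{u-j}$.
> 3. Fail unless $h\ge1$ and $h+\mathrm{Lap}(1/\theta)\ge1+u/2$.
> 4. Sample from the density proportional to $f=\sum_{\ell=0}^{2u}e^{-\theta\ell}f_\ell$.

### B. Privacy Guarantees

Use primes for an adjacent dataset. Deleting an index from $\tau$ can only increase the minimum in line 1. Hence $f_\ell\le f_{\ell+1}$. Deleting the changed index, when it is present, also gives $f_\ell\le f'_{\ell+1}$.

It follows that if $j\ge1$ passes the test in line 2, then $j-1$ passes on both datasets. So $h$ has sensitivity one, and $h\ge1$ implies that $j=0$ passes.

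If $h=0$ or $h'=0$, both runs fail with probability at least $1-\delta_0$, and privacy holds. Otherwise,
$$f\le e^\theta f'+e^{-2\theta u}f_{2u}.$$
The last term has mass at most $\delta_0e^{-\theta u}Z_u\le\delta_0\int f$. The same inequality with the datasets exchanged gives $(1-\delta_0)\int f'\le e^\theta\int f$. Together these show that the two distributions in line 4 are $(2\theta,2\delta_0)$-indistinguishable. Composing with line 3 gives $(\varepsilon,\delta)$-DP.

### C. Accuracy Guarantees

Let $\mathcal G$ be the event that every $M_\sigma$ lies in $\mathcal M$. For $n\ge Cd$, a fixed $\sigma$ violates this with probability at most $2e^{-cn}$. For small $c_0$, a union bound over the $\binom n{3u}$ subsets gives $\Pr[\mathcal G]\ge0.99$.

Fix $y\in\mathcal O$. On the set where $M_\sigma\in\mathcal M$, the map $(x_i)_{i\in\sigma}\mapsto M_\sigma$ is $C/\sqrt n$-Lipschitz in Frobenius norm. So $\log q_{M_\sigma}(y)$ extends to a $C\beta/\sqrt n$-Lipschitz function $\psi_\sigma(y)$ of those records. Use the same extension for every $\sigma$, and let $\bar\psi(y)$ be the common mean.

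The variable $\omega(y)=\max_\sigma|\psi_\sigma(y)-\bar\psi(y)|$ is also $C\beta/\sqrt n$-Lipschitz. It has mean at most $C\beta$, because it is a maximum of at most $2^n$ subgaussian variables. Since $\beta\le n$, Gaussian concentration gives
$$\mathbb Ee^{\omega(y)}\le B:=e^{C\beta}.$$

Let $\pi$ be the measure on $\mathcal O$ with density $e^{\bar\psi}$. On $\mathcal G$, each $q_{M_\sigma}$ lies between $e^{\bar\psi-\omega}$ and $e^{\bar\psi+\omega}$ throughout $\mathcal O$. For every $y$, the event $\mathcal G\cap\{e^{\omega(y)}\le4B\}$ has probability at least $1/2$. Therefore
$$1\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\int_{\mathcal O}e^{-\omega}d\pi\Big]\ge\frac{\pi(\mathcal O)}{8B},\qquad\frac14\le\mathbb E\big[\mathbf 1_{\mathcal G}\,q_{M_\sigma}(\mathcal C)\big]\le B\,\pi(\mathcal C).$$

By Markov's inequality, with probability $0.99$ we have $\int_{\mathcal A}e^\omega d\pi\le200B\,\pi(\mathcal A)$ for both $\mathcal A=\mathcal C$ and $\mathcal A=\mathcal O$. Suppose this event and $\mathcal G$ both hold. Then
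$$Z_{3u}\le\int_{\mathcal O}e^\omega d\pi\le1600B^2,$$
and, by Cauchy–Schwarz,
$$Z_0\ge\int_{\mathcal C}e^{-\omega}d\pi\ge\frac{\pi(\mathcal C)}{200B}\ge\frac1{800B^2}.$$
Since $n\ge C\beta/\varepsilon$, we obtain $Z_{3u}/Z_0\le e^{\theta u/2}$. Hence $h=u+1$, and line 3 passes with probability at least $1-\delta_0$. On $\mathcal G$, every $f_\ell$ is supported in $\mathcal O$. The output therefore lies in $\mathcal O$ with probability at least $0.95$. ∎
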